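# The Ordinal Regression Reduction by Counting Wrong Answers

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the reduction theorem of Li and Lin, which bounds the cost of a ranking rule by the weighted 0/1 loss of the underlying binary classifier. The proof is a pigeonhole count. A prediction that is $m$ ranks too high forces at least $m$ false positives, and its cost is the total weight of the first $m$ places where a false positive can occur. A rank-monotonic classifier errs in exactly these places, and under a convex cost they are the lightest ones. The argument proves the theorem at full strength and relies on no other result. It also shows that convexity is necessary when the classifier is unrestricted, and yields the best constant for non-convex costs.

## 1 Introduction

In *ordinal regression*, the label to be predicted is a *rank* from a finite ordered scale. A physician, for example, may grade a symptom as absent, mild, moderate, or severe. A common way to predict the grade is to ask a binary classifier whether it exceeds each level, and to count the affirmative answers.

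Li and Lin [1] gave this approach a general guarantee. Their main theorem says that a suitably weighted binary loss bounds the cost of the predicted rank, provided that the classifier is rank-monotonic or the cost is convex. They proved it by expanding the cost into a signed sum of indicators and transforming that sum into the loss, and later added regret bounds [2]. More direct arguments are known for special cases. Cao et al. [3] handled rank-monotonic classifiers by telescoping the cost between the true and the predicted rank. Pedregosa et al. [4] expressed the absolute error through the numbers of false positives and false negatives. Neither treatment covers a general convex cost when the binary answers may contradict each other.

In this paper, we show that one count proves the whole theorem. The idea is to look only at the side of the true rank on which the prediction falls. On that side all the binary labels agree and all the cost differences have the same sign, so the cost and the loss can be compared directly.

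Section 2 recalls the reduction, gives the proof, and compares it with earlier ones. Section 3 uses the same count to find the exact bound for every V-shaped cost. Section 4 records the consequence for generalization, and Section 5 concludes.

## 2 The reduction

We keep the setting of [1]. An example is a pair $(\mathbf{x}, y)$ with $\mathbf{x} \in \mathcal{X}$ and $y \in \{1, \ldots, K\}$, where $K \ge 2$. Predicting rank $k$ for it costs $\mathcal{C}_{y,k}$, which is zero for $k = y$ and positive otherwise. Throughout, each row of $\mathcal{C}$ is *V-shaped*: $\mathcal{C}_{y,k}$ is non-increasing on $k \le y$ and non-decreasing on $k \ge y$. Row $y$ is *convex* if $\mathcal{C}_{y,k+1} - \mathcal{C}_{y,k}$ is non-decreasing in $k$.

### 2.1 Bounding the cost by counting

For $1 \le k \le K-1$, *question* $k$ asks whether $y > k$. Its label and its *weight* are[^1]

$$y^{(k)} = 2[\![k < y]\!] - 1, \qquad w_{y,k} = |\mathcal{C}_{y,k} - \mathcal{C}_{y,k+1}|.$$

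A real-valued function $f$ answers "yes" if $f(\mathbf{x}, k) > 0$, and "no" otherwise. It is *rank-monotonic* if $f(\mathbf{x}, k)$ is non-increasing in $k$, in which case every "yes" precedes every "no." The ranking rule and the weighted 0/1 loss are

$$r(\mathbf{x}) = 1 + \sum_{k=1}^{K-1} [\![f(\mathbf{x}, k) > 0]\!], \qquad L_f(\mathbf{x}, y) = \sum_{k=1}^{K-1} w_{y,k}\, [\![y^{(k)} f(\mathbf{x}, k) \le 0]\!].$$

Every wrongly answered question contributes its weight to $L_f$, including when $f(\mathbf{x}, k) = 0$.

**Theorem 1 (reduction; Theorem 1 of [1])** *If $f$ is rank-monotonic or row $y$ of $\mathcal{C}$ is convex, then*

$$\mathcal{C}_{y, r(\mathbf{x})} \le L_f(\mathbf{x}, y). \tag{1}$$

PROOF Write $r = r(\mathbf{x})$ and $w_k = w_{y,k}$, and suppose that $r \ge y$. The V-shape gives $w_k = \mathcal{C}_{y,k+1} - \mathcal{C}_{y,k}$ for $k \ge y$, so

$$\mathcal{C}_{y,r} = w_y + \cdots + w_{r-1}. \tag{2}$$

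Of the $r-1$ "yes" answers, at most $y-1$ have $k < y$. Hence at least $r-y$ of the questions $k \ge y$ are answered wrongly. If $f$ is rank-monotonic, they are the questions $y, \ldots, r-1$, whose total weight is (2). If the row is convex, then $w_y \le \cdots \le w_{K-1}$, so any $r-y$ of the questions $k \ge y$ weigh at least (2).

The case $r < y$ is the mirror image. The cost is $w_{y-1} + \cdots + w_r$, and the $K-r$ "no" answers include at least $y-r$ wrong ones, all with $k < y$. Rank-monotonicity places them at $y-1, \ldots, r$, while convexity gives $w_{y-1} \le \cdots \le w_1$. ∎

### 2.2 Relation to earlier proofs

With $d_k = \mathcal{C}_{y,k} - \mathcal{C}_{y,k+1}$, the proof in [1] takes the following steps.[^2]

1. Telescope from the predicted rank to the last rank, which gives $\mathcal{C}_{y,r} = \sum_{k \ge r} d_k + \mathcal{C}_{y,K}$.
2. Compare $\sum_{k \ge r} d_k$ with the signed sum $\sum_k d_k [\![f(\mathbf{x}, k) \le 0]\!]$, using either hypothesis.
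3. Split the latter sum at $y$, and substitute $d_k = w_{y,k}\, y^{(k)}$.
4. Complement the indicators in the upper part, and rewrite both parts in terms of the margins $y^{(k)} f(\mathbf{x}, k)$.
5. Telescope a second time to cancel $\mathcal{C}_{y,K}$.

Our proof uses the same elementary fact as step 2: the first $m$ terms of a non-decreasing sequence have the least sum among all choices of $m$ terms. The difference is that we apply it to weights that are already terms of the loss. The algebra of steps 3 to 5 is then unnecessary, and the subtraction $(r-1) - (y-1) = r-y$ takes its place.

The individual ingredients are not new. Equation (2) and the rank-monotonic case are the argument of Cao et al. [3, Theorem 2]. The count is implicit in the expansion of the absolute error by Pedregosa et al. [4, Section 2], and we also recall it, for the absolute cost, from Dembczyński et al. [5]. Li and Lin used the ordering of the weights for a different purpose, namely to obtain ordered thresholds [1, Theorem 2]. Our contribution is to combine these observations on one side of $y$, which makes the general convex case only one sentence longer than the rank-monotonic case.

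## 3 Tightness of the reduction

The count in Theorem 1 was made before either hypothesis was used, so it applies to every classifier and every V-shaped row. For $j \ge y$, let $\underline{\mathcal{C}}_{y,j}$ be the total weight of the $j-y$ lightest questions with $k \ge y$. For $j < y$, let it be the total weight of the $y-j$ lightest questions with $k < y$.

**Theorem 2 (exact bound)** *Fix an example $(\mathbf{x}, y)$ and a rank $j$. The minimum of $L_f(\mathbf{x}, y)$ over all $f$ with $r(\mathbf{x}) = j$ is $\underline{\mathcal{C}}_{y,j}$. Moreover, (1) holds for every $f$ if and only if row $y$ is convex.*

PROOF If $r(\mathbf{x}) = j$, the count gives at least $|j-y|$ wrong answers on the corresponding side of $y$, so $L_f(\mathbf{x}, y) \ge \underline{\mathcal{C}}_{y,j}$. To attain equality, start from $f(\mathbf{x}, k) = y^{(k)}$ and flip the signs of the $|j-y|$ lightest questions on that side.

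By (2) and its mirror image, $\underline{\mathcal{C}}_{y,j} \le \mathcal{C}_{y,j}$. Thus, if (1) holds for every $f$, then $\mathcal{C}_{y,j} = \underline{\mathcal{C}}_{y,j}$ for every $j$. Row $y$ of $\underline{\mathcal{C}}$ is convex, because its increments in either direction away from $y$ are non-negative and non-decreasing. The converse is Theorem 1. ∎

It follows that the smallest constant $\alpha$ for which $\mathcal{C}_{y,r(\mathbf{x})} \le \alpha \cdot L_f(\mathbf{x}, y)$ holds for all classifiers and examples is

$$\alpha = \max_{y}\, \max_{j \ne y}\; \mathcal{C}_{y,j} \big/ \underline{\mathcal{C}}_{y,j}, \tag{3}$$

and that no finite constant works if a denominator vanishes. The latter happens for the classification cost $[\![y \ne k]\!]$ with $K \ge 3$. For the cost $\sqrt{|y-k|}$, all the weights lie between $\sqrt{K-1} - \sqrt{K-2}$ and $1$. The ratio of these extremes is attained at $y = 1$ and $j = 2$, so $\alpha = \sqrt{K-1} + \sqrt{K-2}$.

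## 4 Generalization bounds

The per-example bound passes to expectations through the sampling construction of Li and Lin [1, Theorem 3]. Let $c_y = \sum_k w_{y,k} = \mathcal{C}_{y,1} + \mathcal{C}_{y,K}$ and $c = \max_y c_y$. Given a distribution $P$ on examples, let $\hat{P}$ draw $(\mathbf{x}, y)$ from $P$ and then draw question $k$ with probability $w_{y,k}/c_y$.

**Theorem 3 (generalization error)** *If $f$ is rank-monotonic or all the rows of $\mathcal{C}$ are convex, then*

$$\mathop{\mathbb{E}}_{P}\, \mathcal{C}_{y,r(\mathbf{x})} \le c \cdot \mathop{\mathbb{E}}_{\hat{P}}\, [\![y^{(k)} f(\mathbf{x}, k) \le 0]\!].$$

*Without either hypothesis, the bound holds with $\alpha c$ in place of $c$ whenever $\alpha$ in (3) is finite.*

PROOF Given $(\mathbf{x}, y)$, the indicator has mean $L_f(\mathbf{x}, y)/c_y \ge L_f(\mathbf{x}, y)/c$. Apply (1) or the bound with constant (3), and average over $P$. ∎

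The first statement is that of [1], and the second extends it to unrestricted classifiers with non-convex costs.

## 5 Conclusion

We proved the reduction theorem of Li and Lin by counting the wrong answers on one side of the true rank. The proof makes the role of each hypothesis visible: rank-monotonicity puts the wrong answers next to the true rank, and convexity makes those positions the cheapest. Because the count can always be attained, it also determines exactly what remains of the bound when both hypotheses are dropped.

[^1]: We write $[\![A]\!]$ for the indicator of a statement $A$. Empty sums are zero.

[^2]: This is the simplest earlier proof of the full theorem that we know. To our recollection, the journal version [2] uses the same derivation, but we have not rechecked its text.
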